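# Approximate Pure Equilibria in Smooth Binary Networked Public Goods Games: Existence and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary networked public goods game need not have a pure equilibrium, so one commonly settles for an approximate one. We study this problem on undirected networks with degrees at most $d$, for *smooth* games: a player's gain from investing is a bounded Lipschitz function of the number of her investing neighbors divided by $d$. A pure $O(\sqrt{\log d/d})$-equilibrium always exists, while existence at accuracy $c/\sqrt d$, for a small constant $c$, can be NP-hard to decide. Our main result is a dichotomy for every finite set of player types with finitely many indifference points. In three simple cases an exact pure equilibrium can be found in polynomial time. In all others, finding a pure $\epsilon$-equilibrium is PPAD-complete for a constant $\epsilon$ and every sufficiently large fixed $d$, and it is hard even to make the average regret small. On the way, we show that two-team zero-sum polymatrix games of bounded degree are PPAD-hard at constant accuracy. Both PPAD-hardness results use the recently announced PCP theorem for PPAD. Finally, we give a randomized polynomial-time approximation scheme for $d=\Omega(n)$.

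## 1 Introduction

Reporting a crime or getting vaccinated is a yes-or-no decision whose cost is private and whose benefit reaches one's neighbors. Yu, Zhou, Brantingham and Vorobeychik [21] model such decisions as *binary networked public goods* (BNPG) games, building on [8]. They allow the benefit to be concave, convex or S-shaped in the number of investors.

With this freedom, a pure-strategy Nash equilibrium (PSNE) may not exist, and deciding whether it does is NP-complete [20, 21]. Yu et al. therefore propose a best-response heuristic for approximate PSNE. In their experiments it finds exact equilibria when all players are convex or all are concave, and good approximations when the two kinds are mixed. This leaves two questions. Do good approximate PSNE always exist? For which populations can they be found efficiently?

We answer both for smooth games, in which one neighbor changes a player's gain by $O(1/d)$. A pure $O(\sqrt{\log d/d})$-equilibrium always exists, and this is optimal up to the logarithm. Whether one can be found depends on three features of the population:

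- some type of player strictly prefers to invest when no neighbor does;
- some type can be drawn into investing by additional investors;
- some type can be driven out of investing by additional investors.

If any feature is missing, an exact PSNE is easy to compute. If all three are present, and each type has finitely many indifference points, then finding an $\epsilon$-PSNE is PPAD-complete for a constant $\epsilon>0$ and all large fixed $d$ (Theorem 3.8). The error that can be guaranteed tends to zero with $d$, but the error that can be achieved efficiently does not, unless PPAD is tractable. One convex type and one concave type can suffice for hardness, and so can a single suitable type.

The obstacle to such a result is that influence along an undirected edge is mutual. With linear gains, a mixture of convex and concave players is a zero-sum game between two teams. The published PPAD-hardness results for those games need inverse-polynomial accuracy [2, 7]. We prove hardness at constant accuracy, with bounded degree and unit edge weights (Theorem 3.4).

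Our PPAD-hardness results rest on the PCP theorem for PPAD, conjectured in [5] and proved in the preprint [17]. The other results do not use it. Table 1 gives an overview.

| Population | Arbitrary graphs | $d=\Omega(n)$ |
|---|---|---|
| one of the three features missing | poly, exact | poly, exact |
| all three features present | PPAD-complete | randomized poly |
| homogeneous, monotone marginal benefit | poly, exact | poly, exact |
| homogeneous, non-monotone marginal benefit | PPAD-complete | randomized poly |
| fully homogeneous, gain goes $+,-,+$ | PPAD-complete | randomized poly |

*Table 1: Finding an $\epsilon$-PSNE of a smooth game, for a small constant $\epsilon$. The hardness entries assume large fixed $d$ and finitely many indifference points.*

### 1.1 Related Work

Most work following [21] concerns exact PSNE. Yang and Wang [20] corrected the original hardness proof. Gilboa and Nisan [13], Klimm and Stahlberg [15] and Gilboa [12] classified the finite strict best-response patterns of identical players. These are decision problems, whereas ours always has a solution. Mixed equilibria of public goods games are PPAD-hard on *directed* networks [11, 18], where a player can observe a neighbor without influencing her.

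Azrieli and Shmaya [4] obtained approximate pure equilibria of Lipschitz games by rounding mixed ones. Section 3.1 adapts their rounding argument and their Gale–Berlekamp counterexample. Goldberg and Katzman [14] proved that finding such equilibria is PPAD-hard in Lipschitz polymatrix games, where the two ends of an edge may have unrelated payoffs.

Cai and Daskalakis [9] proved PPAD-hardness of zero-sum polymatrix games with three teams. Bernasconi and Castiglioni [6] proved it for min-max optimization under product constraints, and asked whether it persists when all parameters except the dimension are constant. Quadratic objectives and two teams followed in [2, 7], at inverse-polynomial accuracy.

The gadget in Lemma 3.5 is that of [6, 7], and the staircase in Lemma 3.6 follows an idea of [7]. We analyze the gadget under average regret, so that a constant number of copies suffices. We then realize it on an unweighted graph of bounded degree.

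## 2 Model

The players are the $n$ nodes of a simple undirected graph with degrees at most $d$. Player $i$ chooses $x_i\in\{0,1\}$, where $1$ means investing. If $n_i$ of her neighbors invest, her utility is
$$u_i=g_i(x_i+n_i)-c_ix_i,$$
where $g_i$ is non-decreasing. Her *gain* from investing is $g_i(n_i+1)-g_i(n_i)-c_i$.

**Definition 2.1.** A *type* is a Lipschitz function $f:[0,1]\to[-1,1]$. A player has type $f$ if her gain is $f(n_i/d)$. For a set $\Gamma$ of types, a *$\Gamma$-game* is a BNPG game in which each player has a type from $\Gamma$.

Every type arises from a BNPG utility: take $c_i=1$ and $g_i(k)=\sum_{j<k}(1+f(j/d))$. Increasing types correspond to convex $g_i$, and decreasing types to concave $g_i$. We write $L\ge1$ for a Lipschitz constant of all types in $\Gamma$. We assume that the values $f(k/d)$ are rational and computable in polynomial time.

A player who invests with probability $p$ and has expected gain $G$ has *regret*
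$$r(p,G)=\max_{t\in[0,1]}(t-p)G=\max(G,0)-pG .$$
We use repeatedly that $r$ is affine in $p$ and $1$-Lipschitz in $G$.

**Definition 2.2.** An *$\epsilon$-PSNE* is a pure profile in which every player has regret at most $\epsilon$.

Thus $\epsilon$ is measured against the stakes of a player's own decision. The experiments in [21] instead rescale total utilities to $[0,1]$.

**Definition 2.3.** A type $f$ is *self-starting* if $f(0)>0$. It has an *ascent* if $f(s)<0<f(t)$ for some $s<t$, and a *descent* if $f(s)>0>f(t)$ for some $s<t$. A set $\Gamma$ is *frustrated* if it contains a self-starting type, a type with an ascent, and a type with a descent. These types need not be distinct.

The remaining sets are handled by standard arguments.

**Proposition 2.4.** If $\Gamma$ is not frustrated, every $\Gamma$-game has a PSNE, and one can be computed in polynomial time.

*Proof.* If no type is self-starting, the all-zero profile is a PSNE.

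If no type has a descent, start from the all-zero profile and repeatedly let a non-investor with positive gain invest. The counts $n_i$ only grow, so no investor's gain becomes negative.

If no type has an ascent, we use the potential of [15]. Let $k_i$ be the least count at which $i$ has negative gain, or $d+1$ if there is none. At a local minimum of
$$\sum_{ij\in E}x_ix_j-\sum_i(k_i-\tfrac12)x_i,$$
player $i$ invests exactly when $n_i<k_i$, which is a best response. Local search takes $O(nd)$ steps. ∎

## 3 Heterogeneous BNPG

We first determine how accurate a pure profile can be guaranteed to be. We then prove hardness for games with linear gains and transfer it to every frustrated set. Lastly, we treat dense graphs.

### 3.1 Existence of Approximate PSNE

**Theorem 3.1.** For $d\ge2$, every $\Gamma$-game has an $\epsilon_d$-PSNE, where $\epsilon_d=O(L\sqrt{\log d/d})$ does not depend on $n$. For fixed $d$ and fixed $\epsilon>\epsilon_d$, finding an $\epsilon$-PSNE is in PPAD.

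*Proof.* Take a mixed equilibrium and sample all actions independently. Put $t=\sqrt{d\ln(2ed^2)}$. By Hoeffding's inequality, the event $|n_i-\mathbb En_i|>t$ has probability at most $2(2ed^2)^{-2}$. It shares variables with fewer than $d^2$ other such events. By the Lovász local lemma, some outcome of positive probability avoids them all.

In this outcome, each action is a best response to the player's expected gain. Since $n_i$ has standard deviation at most $\sqrt d/2$,
$$\big|\mathbb Ef(n_i/d)-f(\mathbb En_i/d)\big|\le L/(2\sqrt d).\tag{1}$$
Every regret is therefore at most $\epsilon_d:=Lt/d+L/(2\sqrt d)$.

For membership, start from an $(\epsilon-\epsilon_d)$-well-supported equilibrium, which can be found in PPAD [10]. The local lemma holds with constant slack and constant dependency degree. Hence the deterministic algorithm of [16] performs the rounding in polynomial time. ∎

Slightly below this accuracy, existence fails and is hard to decide.

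**Theorem 3.2.** Let $\Gamma$ consist of the convex type $y-\frac12$ and the concave type $\frac12-y$. There is $c>0$ such that, for every sufficiently large fixed $d$, it is NP-hard to distinguish $\Gamma$-games with a PSNE from those with no $(c/\sqrt d)$-PSNE.

*Proof.* Concave leaves have gain at least $1/4$, so they invest in all profiles under consideration. Attach $\lfloor d/2-\theta\rfloor$ such leaves to a player. Her gain becomes $\pm(S-\theta-e)/d$, where $S$ counts her other investing neighbors and $0\le e<1$. We call $\theta$ her threshold. Let $K=\lfloor d/12\rfloor$ and $m=\lfloor K/10\rfloor$.

We need a bipartite graph with sides $X,Y$ of size $m$ and adjacency matrix $H$ such that
$$\sum_{v\in X}|(H\chi)_v|\ge m^{3/2}/200\quad\text{for all }\chi\in\{\pm1\}^{X\cup Y}.\tag{2}$$
Include each edge independently with probability $1/2$. For fixed $\chi$, the sums $(H\chi)_v$ with $v\in X$ are independent shifted binomials. For large $m$, each is at most $\sqrt m/100$ in absolute value with probability at most $0.03$. Only the signs on $Y$ matter, so (2) fails with probability at most $4^m(0.03)^{m/2}<1$.

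We reduce from 3SAT with at most four occurrences per variable [19].

- Each literal gets $K$ concave players with threshold $K/10$.
- Each clause gets $K$ concave players with threshold $K/2$, and its own copy of $H$.
- Players in $X$ are convex with threshold $K+\deg_H(v)/2$. Players in $Y$ are concave with threshold $\deg_H(v)/2$.

Join the groups of opposite literals completely. Join each clause group completely to its three literal groups and to its copy of $X$. All degrees are at most $d$.

Given a satisfying assignment, let the groups of true literals invest. Let the other literal groups, the clause groups and the sets $X$ abstain, and let the sets $Y$ best-respond. This is a PSNE.

Now suppose the formula is unsatisfiable, and take a $(c/\sqrt d)$-PSNE. For large $d$, a player with $|S-\theta|\ge K/100$ best-responds. So two opposite literals cannot both have more than $0.12K$ investors. Some clause therefore has at most $0.12K$ investors in each of its literal groups. Its players have $S\le0.46K$, and they all invest.

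In that clause's copy of $H$, put $\chi=2x-1$. The gains are $G_v=\pm((H\chi)_v/2-e_v)/d$, with sign $+$ on $X$ and $-$ on $Y$. The regret of $v$ is $(|G_v|-\chi_vG_v)/2$. The bilinear terms in $\sum_v\chi_vG_v$ cancel, so this sum is at most $2m/d$. By (2), some player has regret at least $(\sqrt m/400-3)/(4d)$. For $c=10^{-5}$ and large $d$, this is a contradiction. ∎

### 3.2 Games with Linear Gains

A *linear game* is a graph whose nodes have signs $\sigma_v\in\{\pm1\}$ and integer thresholds $\theta_v$. At a mixed profile $p$, node $v$ has gain
$$\sigma_v\Big(\sum_{u\sim v}p_u-\theta_v\Big).$$
We do not rescale these gains. Our starting point is the following.

**Theorem 3.3 (PCP for PPAD [5, 17]).** There are constants $\epsilon',\delta>0$ for which the following is PPAD-hard. Given a two-action polymatrix game of maximum degree three with payoffs in $[0,1]$, find a mixed profile in which all but a $\delta$ fraction of the players have regret at most $\epsilon'$.

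This statement is derived in [5] from a conjecture on generalized circuits, and [17] proves that conjecture. We show that the same kind of hardness holds when all influence is mutual.

**Theorem 3.4.** There is a constant $D$ for which the following is PPAD-hard. Given a linear game with degrees at most $D$ and all $|\theta_v|\le D$, find a mixed profile with average regret at most $1$.

Fix a game from Theorem 3.3 with $N$ players. After division by $9$, its gains are $F(x)=Ax+b$ for $x\in[0,1]^N$. Each row and column of $A$ has at most three nonzero entries and absolute sum at most $1$. Moreover, $|F_j(x)|\le1$.

Write $\langle u,v\rangle=\frac1N\sum_ju_jv_j$, with norm $\|\cdot\|$. Then $\|Au\|\le\|u\|$. The average regret of $x$ is
$$\operatorname{gap}(x)=\max_{y\in[0,1]^N}\langle y-x,F(x)\rangle .$$
By Markov's inequality, it is PPAD-hard to find $x$ with $\operatorname{gap}(x)\le\rho$, for some constant $\rho\in(0,1)$.

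A *two-team problem* is a polynomial $\Phi$ on a unit cube, each of whose variables is a maximizer ($\sigma_v=1$) or a minimizer ($\sigma_v=-1$). Its total regret is
$$R_\Phi(p)=\sum_vr\big(p_v,\sigma_v\partial_v\Phi(p)\big).$$

**Step 1: a cubic objective.** Let $C=\lceil180/\rho^2\rceil$. Choose a constant $m\ge2C$ so large that $\kappa=C/m$ satisfies
$$\kappa\big(2+4C(1+\ln m)\big)\le\rho/4.\tag{3}$$
For each $q\in[N]$, introduce maximizers $s_q,z_q\in[0,1]$. For each $q$ and each $i\in\{0,\dots,m\}$, introduce a vector $x^{qi}\in[0,1]^N$ of minimizers and a vector $y^{qi}\in[0,1]^N$ of maximizers. With $\xi^{qi}=y^{qi}-x^{qi}$, set
$$\Phi=\sum_q\Big[s_qF_q(z)-\tfrac72z_q+\sum_{i=0}^m\Big(\kappa s_q\langle F(x^{qi}),\xi^{qi}\rangle+\big(z_q-\tfrac im\big)\|\xi^{qi}\|^2\Big)\Big].$$

The variable $s_q$ reads the sign of $F_q(z)$. The inner sum passes this sign on to $z_q$ while barely disturbing $s_q$. It can fail to do so only if some $x^{qi}$ already solves the original game.

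**Lemma 3.5.** There is a constant $\eta>0$ such that, whenever $R_\Phi\le\eta N$, one of the vectors $z$ and $x^{qi}$ has gap at most $\rho$.

*Proof.* Suppose that every $x^{qi}$ has gap greater than $\rho$. Let $\omega>0$ be a constant that is sufficiently small in terms of $\rho,C,m$, and let $\eta=\omega\rho/2$. Call $q$ *good* if the variables with index $q$ have total regret at most $\omega$. At most a $\rho/2$ fraction of the indices are not good, and every regret in the original game is at most $1$. So it suffices to prove $r(z_q,F_q(z))\le\rho/2$ for each good $q$.

Fix a good $q$. Write $s=s_q$ and $\mu_i=z_q-i/m$, and drop $q$ from superscripts. We have
$$\partial_{s_q}\Phi=F_q(z)+\kappa\sum_i\langle F(x^i),\xi^i\rangle,\qquad \partial_{z_q}\Phi=\sum_i\|\xi^i\|^2-\tfrac72+e_q,\tag{4}$$
where $e_q=\sum_ks_kA_{kq}\in[-1,1]$. The regret bounds for $y^i$ and $x^i$ say that, for all $w\in[0,1]^N$,
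$$\langle w-y^i,\ \kappa sF(x^i)+2\mu_i\xi^i\rangle\le\omega,\tag{5}$$
$$\langle w-x^i,\ \kappa sF(x^i)-\kappa sA^{\top}\xi^i+2\mu_i\xi^i\rangle\le\omega.\tag{6}$$

If $\mu_i<0$, take $w=x^i$ in (5). If $\mu_i>0$, take $w=y^i$ in (6). Since $\|F(x^i)\|\le1$ and $\|\xi^i\|\le1$, both choices give
$$2|\mu_i|\,\|\xi^i\|^2\le2\kappa s\|\xi^i\|+\omega .$$
Let $i_0$ be an index nearest to $mz_q$. For $i\ne i_0$ we have $|\mu_i|\ge|i-i_0|/(2m)$. Solving the quadratic inequality yields
$$\|\xi^i\|\le\frac{2Cs}{|i-i_0|}+\sqrt{m\omega}\qquad(i\ne i_0).\tag{7}$$
For small $\omega$, it follows that $\sum_i\|\xi^i\|\le2+4C(1+\ln m)$. By (3) and (4),
$$|\partial_{s_q}\Phi-F_q(z)|\le\rho/4.\tag{8}$$

If $|F_q(z)|\le\rho/2$, there is nothing to prove. Two cases remain.

*Case 1: $F_q(z)<-\rho/2$.* By (8), $s\le4\omega/\rho$. By (7),
$$\sum_i\|\xi^i\|^2\le1+m\big(8C\omega/\rho+\sqrt{m\omega}\big)^2\le2 .$$
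Hence $\partial_{z_q}\Phi\le-1/2$, and $z_q\le2\omega$.

*Case 2: $F_q(z)>\rho/2$.* By (8), $s\ge1-4\omega/\rho\ge1/2$. At least $C$ indices satisfy $|\mu_i|\le\kappa$. For each of them, (5) gives
$$\langle w-y^i,F(x^i)\rangle\le2\omega/\kappa+4\|\xi^i\|\quad\text{for all }w.$$
Adding $\langle\xi^i,F(x^i)\rangle\le\|\xi^i\|$, we obtain
$$\rho<\operatorname{gap}(x^i)\le2\omega/\kappa+5\|\xi^i\| .$$
For small $\omega$, this forces $\|\xi^i\|\ge\rho/6$. So $\sum_i\|\xi^i\|^2\ge C\rho^2/36\ge5$. Hence $\partial_{z_q}\Phi\ge1/2$, and $z_q\ge1-2\omega$.

In both cases $r(z_q,F_q(z))\le2\omega\le\rho/2$. ∎

**Step 2: nonnegative pairwise interactions.** A player sees only the sum of her neighbors' actions. We must therefore remove cubic terms and negative coefficients. Call the variables $s_q,z_q$ *heavy* and all others *light*.

**Lemma 3.6.** We can construct in polynomial time a two-team problem
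$$\Psi=\sum_{\{u,v\}}a_{uv}p_up_v-\sum_vb_vp_v,\qquad a_{uv}\in\{0,1,2,3\},$$
on the variables of $\Phi$ and $O(N^2)$ new light variables, with the following properties. Here $u\neq v$ are neighbors if $a_{uv}>0$, and the $b_v$ can be computed to any required precision.

1. Each light variable has $O(1)$ neighbors and $|b_v|=O(1)$.
2. Each heavy variable has $O(N)$ neighbors, all light, and $|b_v|=O(N)$. For each $a\in\{1,2,3\}$, the number of its neighbors with coefficient $a$ is a multiple of $N$.
3. If $R_\Psi\le\eta N^2/6$, then the original variables satisfy $R_\Phi\le\eta N$.

*Proof.* Expand $N\Phi$, writing $Ns_qF_q(z)$ as $N$ equal summands. We get an affine part and $O(N^2)$ monomials of degree two or three with bounded coefficients. Each light variable occurs $O(1)$ times, and each heavy variable $O(N)$ times. Apply the identities
$$2uv=(u+v)^2-u^2-v^2,$$
$$6uvw=(u+v+w)^3-(u+v)^3-(u+w)^3-(v+w)^3+u^3+v^3+w^3 .$$
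They give
$$N\Phi=\Phi_0+\sum_{t\in T}\psi_t(\ell_t),\qquad|T|=O(N^2).$$
Here $\Phi_0$ is affine, and $\ell_t$ is a sum of at most three variables, possibly repeated. Each $\psi_t(\ell)$ equals $\gamma_t\ell^2$ or $\gamma_t\ell^3$, with $\gamma_t=O(1)$.

For each heavy variable $u$ and each $a\in\{1,2,3\}$, add fewer than $N$ terms with $\ell_t=au$ and $\gamma_t=0$. Do so until the number of forms $\ell_t$ in which $u$ has coefficient $a$ is a multiple of $N$.

Let the integer constant $\Lambda$ bound all $|\psi_t'|$ and $|\psi_t''|$ on $[0,3]$. Let $M\ge2$ be an integer constant with $6(\Lambda+1)|T|/M\le\eta N^2/2$. For $k=1,\dots,\Lambda M$, let $\theta_{tk}\in[0,3]$ solve $|\psi_t'(\theta_{tk})|=k/M$, and put $\theta_{tk}=4$ if there is no solution.

Introduce a variable $w_{tk}$ for each pair $(t,k)$. It is a maximizer if $\gamma_t\ge0$, and a minimizer otherwise. Up to an additive constant, define
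$$\Psi=M\Phi_0-M\Lambda\sum_{t:\gamma_t<0}\ell_t+\sum_{t,k}w_{tk}(\ell_t-\theta_{tk}).$$
Properties 1 and 2 hold by construction.

For property 3, define the best response $w^*_{tk}$ to be $\mathbf 1[\theta_{tk}\le\ell_t]$ for a maximizer and $\mathbf 1[\theta_{tk}>\ell_t]$ for a minimizer. Since $|\psi_t'|$ is non-decreasing and vanishes at $0$, exactly $\lfloor M|\psi_t'(\ell_t)|\rfloor$ of the $\theta_{tk}$ are at most $\ell_t$. Thus
$$\Big|\frac1M\sum_kw^*_{tk}-\Lambda\mathbf 1[\gamma_t<0]-\psi_t'(\ell_t)\Big|\le\frac1M .$$

The regret of $w_{tk}$ is $|\ell_t-\theta_{tk}|\,|w_{tk}-w^*_{tk}|$. Let $R_t$ be the sum of these regrets over $k$. At most $2\Lambda+1$ of the $\theta_{tk}$ lie within $1/M$ of $\ell_t$, so
$$\frac1M\sum_k|w_{tk}-w^*_{tk}|\le\frac{2\Lambda+1}M+R_t .$$
The coefficients of each $\ell_t$ sum to at most $3$. Summing over the original variables $u$, we get
$$\sum_u\Big|\frac1M\partial_u\Psi-N\partial_u\Phi\Big|\le3\sum_t\Big(\frac{2\Lambda+2}M+R_t\Big).$$
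Regret is $1$-Lipschitz in the gain. Hence $NR_\Phi\le3R_\Psi+\eta N^2/2$, which proves property 3. ∎

**Step 3: bounded degree and unit weights.** We use Alon's expanders [1]. For each fixed $k\ge3$ and every sufficiently large even $S$, one can construct in polynomial time a $k$-regular graph on $S$ nodes whose nontrivial eigenvalues are at most $2\sqrt k+1$ in absolute value. We use the bipartite double cover of this graph.

*Proof of Theorem 3.4.* Choose a large integer constant $B$, and then a large even constant $K$. Let $W_v=N$ for heavy variables and $W_v=1$ for light ones. Replace variable $v$ of $\Psi$ by a *cloud* of $KW_v$ players. Give them sign $\sigma_v$ and a common integer threshold within $1$ of $Bb_v/W_v$. The number of players is $n=O(KN^2)$. Here and below, the implied constants do not depend on $B$ or $K$.

By Lemma 3.6, the pairs of neighboring variables can be partitioned into *bundles* of two kinds:

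- a single pair of light variables;
- a heavy variable together with $N$ of its neighbors, all having the same coefficient.

Each variable lies in $O(1)$ bundles. The two sides of a bundle contain equally many players, either $K$ or $NK$. If the bundle has coefficient $a$, join its sides by an $aB$-regular bipartite expander. The resulting graph is simple. Its degrees and thresholds are $O(B)$, which determines $D$.

Let $p$ be a profile with average regret at most $1$, and let $\bar p_v$ be its mean on the cloud of $v$. Within a bundle, compare the sum of $p$ over a player's neighbors with $aB$ times the mean of $p$ on the opposite side. By the eigenvalue bound, the difference has root mean square at most $2\sqrt{3B}+1$.

A player in the cloud of $v$ therefore has gain
$$\frac B{W_v}\,\sigma_v\partial_v\Psi(\bar p)+\text{error},$$
and the absolute errors sum to $O(n\sqrt B)$ over all players. Regret is affine in a player's own probability. So, without the errors, the regrets in that cloud would sum to $KB\,r(\bar p_v,\sigma_v\partial_v\Psi(\bar p))$. It follows that
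$$KB\,R_\Psi(\bar p)\le n+O(n\sqrt B).$$
Thus $R_\Psi(\bar p)=O(N^2/\sqrt B)$, which is at most $\eta N^2/6$ for large $B$. Lemmas 3.6 and 3.5 now give polynomially many vectors, one of which has gap at most $\rho$. We find it by computing all their gaps. ∎

In a *two-team zero-sum polymatrix game*, the two ends of an edge get equal payoffs from it if they are teammates, and opposite payoffs otherwise.

**Corollary 3.7.** For some constant $\epsilon>0$, finding an $\epsilon$-Nash equilibrium of a two-team zero-sum polymatrix game is PPAD-hard. This holds with two actions, bounded degree and payoffs in $[-1,1]$, even if only the average regret must be at most $\epsilon$.

*Proof.* Take a linear game from Theorem 3.4 and discard isolated nodes. On edge $uv$, put
$$h_{uv}=x_ux_v-\frac{\theta_ux_u}{\deg u}-\frac{\theta_vx_v}{\deg v}.$$
Pay $\sigma_uh_{uv}/(2D+1)$ to $u$ and $\sigma_vh_{uv}/(2D+1)$ to $v$. The teams are the two sign classes, and all gains are divided by $2D+1$. ∎

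Equivalently, approximate stationary points of min-max problems on the cube are PPAD-hard at constant accuracy. The objective is the sparse multilinear quadratic $\sum_{uv\in E}p_up_v-\sum_v\theta_vp_v$. This answers the question of [6] in the sense that the accuracy, the coefficients and the number of monomials per variable are all constant.

### 3.3 Games on Arbitrary Graphs

Together with Proposition 2.4, the next theorem gives the dichotomy.

**Theorem 3.8.** Let $\Gamma$ be a finite frustrated set of types, each with finitely many zeros. There are $\epsilon>0$ and $d_0$ such that, for every fixed $d\ge d_0$:

1. every $\Gamma$-game has an $\epsilon$-PSNE, and finding one is PPAD-complete;
2. it is PPAD-hard even to find a mixed profile with average regret at most $\epsilon$.

For every fixed $\gamma>0$, the hardness also holds for games with $d\ge n^{1-\gamma}$.

*Proof.* Once $\epsilon$ is fixed, existence and membership in PPAD follow from Theorem 3.1 for large $d$. It remains to prove statement 2, which we do by reduction from Theorem 3.4.

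*Constants.* Let $f_0\in\Gamma$ be self-starting. Choose $\alpha,\varphi>0$ with $f_0\ge\varphi$ on $[0,\alpha]$. Let $f_+\in\Gamma$ have an ascent, and let $f_-\in\Gamma$ have a descent. Their zeros are finite in number, so each changes sign in the required direction at an isolated zero. That is, there are $y_+,y_-$ and $\zeta>0$ with $[y_\sigma-\zeta,y_\sigma+\zeta]\subset(0,1)$ and
$$\sigma\,(y-y_\sigma)f_\sigma(y)>0\quad\text{whenever }0<|y-y_\sigma|\le\zeta .$$
Fix a positive rational $\beta\le\min(\alpha,\zeta/(3D))$. Let $\mu>0$ be the minimum of $|f_\sigma(y)|$ over both signs $\sigma$ and all $y$ with $\beta/5\le|y-y_\sigma|\le\zeta$. Put $K=\lfloor\beta d\rfloor$. Take $d_0$ so large that $K\ge\beta d/2\ge100$ and $L/\sqrt d\le\mu$ for all $d\ge d_0$.

*Construction.* Let $V$ be the node set of the linear game. Replace each $v\in V$ by $K$ *twins* of type $f_{\sigma_v}$, and each edge by a complete bipartite graph between the two sets of twins.

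Add $a_v$ *anchors* of type $f_0$, each adjacent exactly to the twins of $v$. Here $a_v$ is an integer within $K/20$ of $y_{\sigma_v}d-\theta_vK$. A fixed rational approximation of $y_{\sigma_v}$ suffices to compute it.

By the choice of $\beta$, we have $a_v\ge0$, and a twin has degree at most $(y_{\sigma_v}+\zeta)d\le d$. An anchor has degree $K\le\alpha d$, so her gain is always at least $\varphi$. There are $n\le2d|V|$ players.

*Correctness.* Take a mixed profile with average regret at most $\epsilon$. Let $p_v$ be the mean investment probability of the twins of $v$, and put
$$G_v=\sum_{u\sim v}p_u-\theta_v\in[-2D,2D].$$
Call $v$ *good* if its twins and anchors have total regret at most $2\sqrt\epsilon\,d$. At most a $\sqrt\epsilon$ fraction of $V$ is not good.

Let $v$ be good, and write $\sigma=\sigma_v$. The expected number of its anchors who abstain is at most $2\sqrt\epsilon\,d/\varphi$. For small $\epsilon$, independent of $d$, this is at most $K/20$. Each twin of $v$ therefore has an expected number of investing neighbors within $K/10$ of $y_\sigma d+KG_v$.

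If $|G_v|<1/2$, the regret of $v$ in the linear game is at most $1/2$.

If $|G_v|\ge1/2$, this expected number divided by $d$ differs from $y_\sigma$ by between $\beta/5$ and $\zeta$, in the direction of $G_v$. By (1), each twin's expected gain has the sign of $\sigma G_v$ and absolute value at least $\mu/2$. So the twins put mean probability at most
$$\frac{4\sqrt\epsilon\,d}{\mu K}\le\frac{8\sqrt\epsilon}{\beta\mu}$$
on the wrong action. The regret of $v$ in the linear game is at most $2D$ times this quantity.

A node that is not good has regret at most $2D$. The average regret of $p$ is thus at most
$$\frac12+\frac{16D\sqrt\epsilon}{\beta\mu}+2D\sqrt\epsilon ,$$
which is at most $1$ for a small constant $\epsilon$ independent of $d$.

The reduction takes time polynomial in $|V|$ and $d$. Choosing $d\ge(2|V|)^{1/\gamma}$ gives $n\le d^{1+\gamma}$, which proves the last claim. ∎

In particular, take one strictly increasing type and one strictly decreasing type, both of which change sign. The decreasing type is self-starting, so the pair is frustrated. Either population is easy alone, but their mixture admits no polynomial-time approximation scheme unless PPAD is tractable. This applies to the heuristic of [21] whenever it is run for polynomially many steps.

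### 3.4 Games on Dense Graphs

The exponent $1-\gamma$ in Theorem 3.8 cannot be replaced by $1$, unless PPAD has randomized polynomial-time algorithms. Exhaustive sampling in the style of [3] gives an approximate counterpart of the complete-graph algorithm in [21].

**Theorem 3.9.** Fix $\Gamma$ and $\epsilon\in(0,1)$. There is a constant $C'$ such that, if $C'\log n\le d\le n$, a randomized algorithm finds an $\epsilon$-PSNE of any $\Gamma$-game with probability at least $1/2$. It runs in time $2^{O(k\log2k)}\operatorname{poly}(n)$, where $k=n/d$.

*Proof.* Let $\tau=\epsilon/(20L)$, and write $y_v(p)=\frac1d\sum_{u\sim v}p_u$. For large $C'$, Theorem 3.1 provides a $\tau$-PSNE $x^*$.

Sample $t=O(k\tau^{-2}\log(2k/\tau))$ players uniformly with replacement, and try all assignments of actions to them. Consider the assignment that agrees with $x^*$. Let $e_v$ be $k/t$ times the number of samples that are investing neighbors of $v$, truncated at $1$.

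By Chernoff's bound, $|e_v-y_v(x^*)|>\tau$ has probability at most $\tau^2/(10k)$. So, with probability at least $0.9$, at most $\tau^2d$ estimates are inaccurate in this sense.

Say that $v$ is *forced* to $1$ if $f_v(e_v)>2L\tau$, and to $0$ if $f_v(e_v)<-2L\tau$. For $p\in[0,1]^n$, define the loss of $v$ as $\max(|y_v(p)-e_v|-\tau,0)$, plus the distance of $p_v$ from its forced value if it has one. At $x^*$, accurately estimated players have zero loss, and the others have loss at most $2$. Linear programming thus finds $p$ with total loss at most $2\tau^2d$.

Round $p$ independently to a pure profile $x$. By the inequalities of Hoeffding and Markov, the following both hold with probability at least $0.8$:

- $|y_v(x)-y_v(p)|\le\tau$ for every $v$;
- at most $\tau d$ players disobey their forced value.

Also, at most $2\tau d$ players have $|y_v(p)-e_v|>2\tau$. Hence all but $3\tau d$ players obey their forced value, if any, and satisfy $|y_v(x)-e_v|\le3\tau$. These players have regret at most $5L\tau$.

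Switch the remaining players simultaneously to best responses against $x$. Every $y_v$ changes by at most $3\tau$, so every regret is now at most $8L\tau\le\epsilon$. The algorithm tests the resulting profile for each assignment and returns one that passes. ∎

## 4 Homogeneous BNPG

In a homogeneous game, the players share an externality function and differ only in their costs. Their types are $h-c$, where $h:[0,1]\to(0,1]$ is the common Lipschitz marginal benefit and $c\in(0,1)$ is rational.

**Corollary 4.1.** Suppose $h$ takes each value finitely often. If $h$ is monotone, a PSNE exists and can be found in polynomial time, for any costs. Otherwise, finding an $\epsilon$-PSNE is PPAD-complete for some $\epsilon>0$ and all large fixed $d$, even with only three distinct costs.

*Proof.* If $h$ is monotone, either no type has an ascent or no type has a descent, and Proposition 2.4 applies. Otherwise, some cost gives $h-c$ an ascent and some cost gives it a descent. Any cost below $h(0)$ makes it self-starting. Apply Theorem 3.8. ∎

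Within this class, convex and concave externalities are therefore the only tractable ones, unless PPAD is tractable. Every S-shaped externality in the class is hard.

### 4.1 Fully Homogeneous BNPG

Hardness does not require any difference between the players, since their positions in the network can assign their roles.

**Corollary 4.2.** Let all players have the same type $f$, which has finitely many zeros. If $f(0)>0$ and $f$ has an ascent, finding an $\epsilon$-PSNE is PPAD-complete for some $\epsilon>0$ and all large fixed $d$. Otherwise, a PSNE exists and can be found in polynomial time.

*Proof.* A self-starting type with an ascent takes a negative value, so it also has a descent. Thus $\{f\}$ is frustrated exactly in the first case. Apply Theorem 3.8 or Proposition 2.4. ∎

## 5 Conclusion

Smooth BNPG games always have approximate pure equilibria, with an error that vanishes as $d$ grows. For finite sets of types with finitely many indifference points, we determined when such equilibria can be computed. Either an exact PSNE is easy to find, or a constant average regret is already PPAD-hard.

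The constants $\epsilon$ and $d_0$ that we obtain are far from practical, so our results are consistent with the experiments in [21]. Three questions remain open. The first is whether the factor $\sqrt{\log d}$ in Theorem 3.1 is needed. The second is how to classify types that are indifferent on a whole interval. The third is whether large minimum degree alone guarantees approximate PSNE on undirected networks, when each player responds to the fraction of her own neighbors who invest.

## References

1. N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 2021.
2. I. Anagnostides, I. Panageas, T. Sandholm, J. Yan. The computational complexity of team zero-sum games. arXiv:2606.16139, 2026.
3. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.
4. Y. Azrieli, E. Shmaya. Lipschitz games. *Math. Oper. Res.*, 2013.
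5. Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? *ITCS*, 2016.
6. M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
7. M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.
8. Y. Bramoullé, R. Kranton. Public goods in networks. *J. Econ. Theory*, 2007.
9. Y. Cai, C. Daskalakis. On minmax theorems for multiplayer games. *SODA*, 2011.
10. C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
11. J. Do Dinh, A. Hollender. Tight inapproximability of Nash equilibria in public goods games. arXiv:2402.14198, 2024.
12. M. Gilboa. A characterization of complexity in public goods games. *ICALP*, 2024.
13. M. Gilboa, N. Nisan. Complexity of public goods games on graphs. *SAGT*, 2022.
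14. P. Goldberg, M. Katzman. PPAD-complete pure approximate Nash equilibria in Lipschitz games. arXiv:2207.09962, 2022.
15. M. Klimm, M. Stahlberg. Complexity of equilibria in binary public goods games on undirected graphs. *EC*, 2023.
16. R. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 2010.
17. OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, September 2026.
18. C. Papadimitriou, B. Peng. Public goods games in directed networks. *Games Econ. Behav.*, 2023.
19. C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 1984.
20. Y. Yang, J. Wang. A refined study of the complexity of binary networked public goods games. arXiv:2012.02916, 2020.
21. S. Yu, K. Zhou, P. J. Brantingham, Y. Vorobeychik. Computing equilibria in binary networked public goods games. *AAAI*, 2020. arXiv:1911.05788.
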